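# Sharp Mixing Thresholds for the Stability of Two-Timescale Markovian Stochastic Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahadevan, Chen, Liu and Zhang (2026) prove stability and convergence of two-timescale stochastic approximation (SA) under Markovian noise. Besides conditions on the mean ODEs and a law of large numbers, they impose a scaling condition on the sampled updates. That condition forces the updates to be positively homogeneous up to an additive term. We determine when it can be removed.

Let the step sizes decay as $n^{-a}$ and $n^{-b}$, with $1/2<a<b\le1$, and let $m(N)$ be a strong mixing coefficient of the chain. The condition can be removed whenever $m(N)=o\big((\log N/N)^{(b-a)/a}\big)$. For $b<1$ this rate is exact. On every chain with $m(N)\asymp(\log N/N)^{(b-a)/a}$, we construct updates that satisfy the other assumptions and diverge with probability arbitrarily close to one. The same updates converge when both use the fast step size.

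The key lemma of Mahadevan et al. bounds the fast iterate by the running max of the slow one. We show that it has a different sharp threshold, $\sum_n n^{-a}m(n^a)<\infty$.

## 1 Introduction

A two-timescale SA (Borkar, 1997) updates two vectors from one stream of data, using step sizes whose ratio tends to zero. In reinforcement learning (RL) the stream is a Markov chain. Examples include gradient temporal difference methods and algorithms with target networks. Their analysis rests on *stability*, the almost sure boundedness of the iterates.

Borkar and Meyn (2000) gave a stability test for martingale noise that examines only the rescaled *mean* update. Lakshminarayanan and Bhatnagar (2017) extended it to two timescales. Mahadevan et al. (2026), henceforth MCLZ, extended it to Markov chains obeying a law of large numbers (LLN).

Following Liu et al. (2025), MCLZ add a scaling condition on each *sampled* update, their Assumption B.3. The LLN controls the noise at each fixed scale, whereas an escaping iterate visits infinitely many scales. The scaling condition reduces these to one. It is restrictive: it excludes even $-x+\sin(x+w)$ (Section 3.1). We ask what the chain must satisfy for their results to survive without it.

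| | Timescales | Noise | Scaling condition |
|---|---|---|---|
| Lakshminarayanan and Bhatnagar (2017) | two | martingale difference | not needed |
| Borkar et al. (2025) | one | geometrically ergodic | not needed |
| Liu et al. (2025) | one | LLN | needed |
| MCLZ | two | LLN | needed |
| **This work** | two | LLN and a sharp polynomial mixing rate | not needed |

We make three contributions.

1. We find the mixing threshold for the running max bound. When it is met, the fast iterate is even bounded by the *current* slow iterate (Theorem 3.1).
2. We prove stability and convergence under a strictly weaker mixing condition (Theorem 3.2).
3. We prove a matching lower bound, valid on every regular chain in the stated range (Theorem 3.3). The construction also works on an eligibility trace chain (Theorem 7.1).

### 1.1 Technical Innovation

The threshold comes from the way the timescales interact. Write $\alpha$ and $\beta$ for the fast and slow step sizes. If the chain lingers in an atypical set for $N$ steps, the fast iterate can grow exponentially in $\alpha N$. The slow iterate absorbs about a fraction $\beta/\alpha$ of this spike, so only stays of length $N\gtrsim\alpha^{-1}\log(\alpha/\beta)$ matter. Such stays occupy a fraction of time of order $m(N)$. They therefore add about $\alpha m(N)$ per step to the logarithm of the slow iterate, against a restoring drift of order $\beta$.

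We make this balance rigorous without assuming regeneration or a drift condition. For the upper bound, one small set accounts for the failures of averaging at all scales, and a weighted Lyapunov function makes isolated failures harmless. For the lower bound, we extract trapping sets from $m$ itself. We then build an update that obeys the LLN at every fixed scale but reacts to the traps as the scale grows.

## 2 Background

Let $\{W_n\}_{n\ge1}$ be a Markov chain on a general space, with kernel $P$ and invariant law $\pi$. We study $z_n=(x_n,y_n)\in\mathbb R^{d_1+d_2}$ given by

$$x_{n+1}=x_n+\alpha_nH(z_n,W_n),\qquad y_{n+1}=y_n+\beta_nG(z_n,W_n),\tag{1}$$

where $\alpha_n=(n+1)^{-a}$, $\beta_n=(n+1)^{-b}$ and $1/2<a<b\le1$. Put $\|z\|=\|x\|+\|y\|$, $F=(H,G)$ and $F_c(z,w)=F(cz,w)/c$. We write $\pi f$ for $\int f\,d\pi$. The symbols $\lesssim,\gtrsim,\asymp$ hide deterministic constants. *Epoch $k$* is the time interval $[2^k,2^{k+1})$.

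Running the chain for a geometric number of steps with mean $N$ gives the kernel

$$R_N=\sum_{j\ge0}\frac{N^j}{(N+1)^{j+1}}P^j=\big(I+N(I-P)\big)^{-1}.$$

For $M\ge N$, it satisfies

$$N(I-P)R_N=I-R_N,\qquad R_M=\tfrac NMR_N+\big(1-\tfrac NM\big)R_MR_N.\tag{2}$$

Our mixing coefficient is

$$m(N)=\sup_{|f|\le1}\pi|R_Nf-\pi f|.$$

It is nonincreasing by (2). It is at most four times the average of Rosenblatt's strong mixing coefficients with the geometric weights above. Finite irreducible chains and geometrically ergodic chains have $m(N)=O(1/N)$.

We call the chain *regular of order $q\in(0,1)$* if $m(N)\asymp N^{-q}\mathcal L(N)$ for a slowly varying $\mathcal L$, such as a power of $\log N$. Every such rate occurs for a reversible chain on the positive integers (Appendix C.2).

## 3 Main Results

Sections 4 and 5 prove the positive results, and Section 6 constructs the counterexamples. Section 7 treats eligibility traces. The appendices prove the technical lemmas.

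### 3.1 Assumptions

Our step sizes satisfy Assumption B.2 of MCLZ. The labels in parentheses refer to their other assumptions.

**Assumption 1** (B.1). The invariant law $\pi$ is unique.

We take $W_1\sim\pi$, so almost sure conclusions hold from $\pi$-almost every initial state.

**Assumption 2** (B.4). We have $\|F(z,w)-F(z',w)\|\le L(w)\|z-z'\|$, where $L$ and $F(0,\cdot)$ are $\pi$-integrable.

Write $\bar F=(h,g)$ for the mean of $F$ under $\pi$, and $\bar F_c(z)=\bar F(cz)/c$.

**Assumption 3** (B.5, fast part). As $c\to\infty$, $\bar F_c\to\bar F_\infty=(h_\infty,g_\infty)$ locally uniformly. For each $y$, the ODEs $\dot x=h(x,y)$ and $\dot x=h_\infty(x,y)$ have globally asymptotically stable equilibria $\lambda(y)$ and $\lambda_\infty(y)$, both Lipschitz in $y$.

**Assumption 4** (B.5, slow part). The ODEs $\dot y=g(\lambda(y),y)$ and $\dot y=\bar g(y):=g_\infty(\lambda_\infty(y),y)$ have globally asymptotically stable equilibria $y^*$ and $0$.

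**Assumption 5** (B.6). For $\varphi=L$ and every $\varphi=F(z,\cdot)$, we have $\alpha_n\sum_{i\le n}(\varphi(W_i)-\pi\varphi)\to0$ a.s., from every initial state.

The maps $\bar F_\infty$, $\lambda_\infty$ and $\bar g$ are automatically positively homogeneous.

We omit Assumption B.3. It requires $H_c-H_\infty=\kappa(c)B_H$, with $\kappa(c)\to0$ and $B_H(z,w)$ Lipschitz in $z$, and likewise for $G$. To see its strength, fix $w$. The limit $H_\infty$ is positively homogeneous, so $E=H-H_\infty$ satisfies $E(z)=c\kappa(c)B_H(z/c)$ for all $c\ge1$. Hence

$$\|E(z)-E(0)\|\le|\kappa(c)|\operatorname{Lip}(B_H)\|z\|\to0.$$

Thus B.3 forces $H(z,w)=H_\infty(z,w)+H(0,w)$.

### 3.2 Results

Our counterexamples have $d_1=d_2=1$ and a linear, noiseless $G$. A *test update* is a function

$$H(x,y,w)=y/2-x+x\,f(|x|+|y|,w)$$

with the following properties:

- $f$ is bounded, and $\pi f(\rho,\cdot)=0$ for all $\rho$.
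- $H$ satisfies Assumptions 2 and 5 with a constant $L$.
- $\lim_{c\to\infty}H_c(\cdot,w)$ exists for $\pi$-almost every $w$.

Its mean is $h=y/2-x$, so Assumption 3 holds.

Lemma 3.1 of MCLZ states that $\|x_n\|\le K(1+\max_{i\le n}\|y_i\|)$ for a random finite $K$. Its proof does not use the slow ODEs, so we study it without Assumption 4.

**Theorem 3.1 (Threshold for the running max bound).** *Let Assumption 1 hold, and consider the condition*

$$\sum_n\alpha_n\,m(1/\alpha_n)<\infty.\tag{3}$$

*(i) If (3) and Assumptions 2, 3 and 5 hold, then $\sup_n\|x_n\|/(1+\|y_n\|)<\infty$ a.s.*

*(ii) Suppose the chain is regular and (3) fails. Let $G=y$. For every $\varepsilon>0$, there are a test update and an initial point such that $\sup_n|x_n|/(1+\max_{i\le n}|y_i|)=\infty$ with probability at least $1-\varepsilon$.*

Stability needs less mixing. Put $q_*=(b-a)/a\in(0,1)$.

**Theorem 3.2 (Stability and convergence).** *Let Assumptions 1–5 hold, and suppose that*

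$$m(N)=o\big((\log N/N)^{q_*}\big).\tag{4}$$

*Then $z_n\to(\lambda(y^*),y^*)$ a.s.*

**Theorem 3.3 (Divergence).** *Let Assumption 1 hold. Suppose the chain is regular of order $q<(1-a)/a$ and $m(N)\gtrsim(\log N/N)^{q_*}$. Let $G=x-y$. For every $\varepsilon>0$, there are a test update and an initial point such that Assumptions 1–5 hold and $y_n\to\infty$ with probability at least $1-\varepsilon$.*

When $b<1$, Theorem 3.3 covers every chain with $m(N)\asymp(\log N/N)^{q_*}$. So $o$ cannot be replaced by $O$ in (4). For power laws, the theorems give a complete answer for all $b\le1$.

**Corollary 3.4.** *Fix a chain satisfying Assumption 1 with $m(N)\asymp N^{-q}$, where $0<q<1$.*

- *Assumptions 2–5 guarantee stability if and only if $a(1+q)\ge b$.*
- *Assumptions 2, 3 and 5 guarantee the running max bound if and only if $a(1+q)>1$.*

## 4 Bounding the Fast Timescale Iterates

Throughout this section, Assumptions 1–3 and 5 hold.

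### 4.1 One Exceptional Set for All Scales

**Lemma 4.1.** *If $m(N)\le1/8$, there is a set $D_N$ with $\pi(D_N)\le2m(N)$ and the following property. For all $|f|\le1$, $\ell\ge1$ and positive $\theta\in[m(N),1/300]$,*

$$\Pr\Big(\max_{t\le\ell}\Big|\sum_{i\le t}(f(W_i)-\pi f)1\{W_i\notin D_N\}\Big|>300\,\theta\ell\Big)\le4\theta^{-2}e^{-\theta^2\ell/N}.$$

The proof is in Appendix A. Since $D_N$ does not depend on $f$, it remains to control the time spent in a single set.

**Lemma 4.2.** *For every measurable set $D$,*

$$\mathbb E\Big(\frac1\ell\sum_{i\le\ell}1_D(W_i)\Big)^2\le6\big(\pi(D)^2+m(\ell)\big).$$

*Proof.* The left side is at most $\frac2\ell\sum_{j<\ell}\pi(1_DP^j1_D)$. Each $P^j$ with $j<\ell$ has weight at least $1/(e\ell)$ in $R_\ell$. Finally, $\pi(1_DR_\ell1_D)\le\pi(D)^2+m(\ell)$. ∎

### 4.2 Good and Bad Blocks

A *$T$-block* is an interval $I=[n,n')$ with $T\le\sum_I\alpha_i\le4T$. "Late" means starting after some almost surely finite time. Put $s_I=\sum_I\beta_i$ and

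$$[\varphi]_I=\frac1{|I|}\max_{t\in I}\Big\|\sum_{i=n}^t(\varphi(W_i)-\pi\varphi)\Big\|,\qquad\Delta_I(c,r)=\sup_{\|z\|\le r}[F_c(z,\cdot)]_I.$$

For fixed $T$, we have $|I|\asymp n^a$ and $s_I\asymp n^{a-b}$. Assumption 5 therefore gives $[L]_I\to0$ and $[F(z,\cdot)]_I\to0$ a.s.

**Lemma 4.3.** *Let $(\hat F,\hat\lambda)$ be $(\bar F,\lambda)$ or $(\bar F_\infty,\lambda_\infty)$, and write $\hat F=(\hat h,\hat g)$. Given $r\ge1$ and $\eta>0$, there are a power of two $T\ge1$ and constants $C_0,\epsilon>0$ such that, a.s., every late $T$-block satisfies*

$$1+\|z_i\|\le C_0(1+\|z_n\|),\qquad\|y_i-y_n\|\le C_0s_I(1+\|z_n\|)\qquad(n\le i\le n').\tag{5}$$

*Moreover, put $r'=2C_0r$. For every $c\ge1$ with $\|z_n\|\le cr$, $\Delta_I(c,r')\le\epsilon$ and $\sup_{\|z\|\le r'}\|\bar F_c(z)-\hat F(z)\|\le\epsilon$,*

$$\Big\|\frac{x_{n'}}c-\hat\lambda\Big(\frac{y_n}c\Big)\Big\|\le\eta,\qquad\Big\|\frac{y_{n'}-y_n}c-s_I\,\hat g\Big(\hat\lambda\Big(\frac{y_n}c\Big),\frac{y_n}c\Big)\Big\|\le\eta s_I.\tag{6}$$

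Now suppose $m(N)\to0$. For large $k$, divide epoch $k$ into intervals of length $\ell_k=2^{\lceil ak\rceil+1}T$. These are $T$-blocks. Put $N_k=\ell_k/k^2$. Given $\vartheta>0$, call a block *bad* if the chain spends more than a fraction $\vartheta$ of it in $D_{N_k}$, and *good* otherwise. Write $Z=(X,Y)$ and $Z'=(X',Y')$ for the iterates at its two ends.

**Lemma 4.4.** *For every $\eta>0$, there are $T,C_0,\vartheta$ and $c_0\ge1$ such that, a.s., all late blocks satisfy (5), and all late good blocks satisfy*

$$\|X'-\lambda_\infty(Y)\|\le\eta\max(\|Z\|,c_0),\qquad\|Y'-Y-s_I\bar g(Y)\|\le\eta s_I\max(\|Z\|,c_0).\tag{7}$$

Both lemmas are proved in Appendix B. By Lemma 4.2,

$$\Pr(\text{a given block of epoch }k\text{ is bad})\lesssim m(\ell_k)+m(N_k)^2.\tag{8}$$

### 4.3 Completing the Proof of Theorem 3.1(i)

Take $\eta=1/4$. Epoch $k$ has order $2^{k(1-a)}$ blocks, and (3) gives $\sum_k2^{k(1-a)}m(\ell_k)<\infty$. In particular, $m(N)\lesssim N^{-(1-a)/a}$, so $m(N_k)^2\lesssim k^44^{-k(1-a)}$. By (8), a.s. only finitely many blocks are bad.

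By (7), all late blocks then satisfy $\|X'\|\le\frac14\|X\|+C_1(1+\|Y\|)$ for a constant $C_1$. Put $\Gamma=\|X\|-4C_1(1+\|Y\|)$. By (5), its next value satisfies

$$\Gamma'\le\tfrac14\|X\|-3C_1(1+\|Y\|)+4C_1C_0s_I(1+\|Z\|)\le\Gamma/2$$

once $s_I$ is small. Thus $\Gamma$ is bounded above, which proves the claim at block endpoints. Inside a late block, (5) now gives $\|x_i\|\le K(1+\|Y\|)$ for a random finite $K$, and $1+\|Y\|\le2(1+\|y_i\|)$. ∎

## 5 Stability and Convergence of the Two-Timescale Iterates

We prove Theorem 3.2. The first step needs no mixing and is proved in Appendix B.

**Lemma 5.1.** *Under Assumptions 1–5, a.s. either $\|z_n\|\to\infty$ or $z_n\to(\lambda(y^*),y^*)$.*

It remains to reach a contradiction on the event $\|z_n\|\to\infty$. Under (4), infinitely many blocks may be bad.

**Block inequalities.** Let $\Psi$ be the flow of $\bar g$. By homogeneity and Assumption 4, there is an $S$ with $\|\Psi_S(y)\|\le\|y\|/2$ for all $y$. The function $\int_0^S\|\Psi_t(y)\|\,dt$ is Lipschitz and comparable to $\|y\|$. Its derivative along the flow is at most $-\|y\|/2$. So a multiple $U$ of it satisfies, for some $\gamma>0$ and all small $s>0$,

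$$\|y\|\le U(y)\lesssim\|y\|,\qquad U(y+s\bar g(y))\le(1-2\gamma s)U(y).$$

Let $\kappa=1+\operatorname{Lip}(\lambda_\infty)$. At block endpoints write $U=U(Y)$ and $\Xi=(\|X\|-\kappa\|Y\|)_+$, so that $\|Z\|\le\Xi+(\kappa+1)\|Y\|$. Apply Lemma 4.4 with $\eta$ so small that

$$8\eta(\kappa+1)\le1,\qquad\eta(\kappa+1)\operatorname{Lip}(U)\le\min(1,\gamma).$$

On late blocks, $\|Z\|\ge c_0$. On a late good block, (5) and (7) give $\|X'\|-\kappa\|Y'\|\le-\|Y\|+2\eta\|Z\|$. With the second estimate of (7), this yields

$$\Xi'\le\Xi/4,\qquad U'\le(1-\gamma s_I)U+s_I\Xi.\tag{9}$$

On every late block, (5) gives, for a constant $C_2\ge4$,

$$\Xi'+U'\le C_2(\Xi+U),\qquad U'\le U+C_2s_I(\Xi+U).\tag{10}$$

**Frames.** In epoch $k$, put

$$\sigma=2^{-k(b-a)/2},\qquad V=U+\sigma\Xi.$$

Then $s_I\asymp\sigma^2$, and $V$ does not increase when the epoch changes. Let $J$ be the largest power of two with $C_2^J\le\sigma^{-1/4}$, so $J\asymp k$. Divide the epoch into *frames* of $J$ blocks. Fix $\nu\in(0,1)$ with $C_2^\nu\le4^{1-\nu}$. A subscript $0$ denotes a value at the start of a frame. For large $k$ there are three cases.

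*No block is bad.* By (9), $V'\le(1-\gamma s_I)V$ on each block. So $\log V$ falls by at least $\delta J\sigma^2$ over the frame, for a constant $\delta>0$.

*At most $\nu J$ blocks are bad.* By (10), throughout the frame we have $\Xi+U\le\sigma^{-5/4}V_0$. Hence

$$U\le U_0+O(J\sigma^{3/4})V_0\le U_0+\sigma^{1/2}V_0\le2V_0.$$

In the recursion for $\Xi$, the multipliers are $1/4$ or $C_2$, and their product over the frame is at most one. At the end of the frame, therefore, $\Xi\le\Xi_0+2J\sigma^{-1/4}V_0$. It follows that $V\le(1+2\sigma^{1/2})V_0$.

*More than $\nu J$ blocks are bad.* Call such a frame *crowded*. By (10), $V'\le3C_2V$ on each block, so $\log V$ rises by $O(J)$.

In every case, $\log V$ changes over the frame by at most $-\delta J\sigma^2+Q$, where

$$Q=3\sigma^{1/2}\,1\{\text{some block is bad}\}+CJ\,1\{\text{crowded}\}$$

and $C$ is a constant. The variable $Q$ depends only on the chain.

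**Completing the proof.** By (4), $m(N_k)\lesssim k^3\sigma^2$. By (8), a frame contains a bad block with probability $O(Jk^3\sigma^2)$.

In a crowded frame, the chain spends more than a fraction $\nu\vartheta$ of its time in $D_{N_k}$. Since $J\ell_k\asymp k2^{ak}$, Lemma 4.2 and (4) give

$$\Pr(\text{crowded})\lesssim m(J\ell_k)+m(N_k)^2=o(\sigma^2).$$

Consequently $\mathbb EQ=o(J\sigma^2)$.

Sum over the frames before epoch $k$. The sum of $J\sigma^2$ is comparable to $\sum_{n<2^k}\beta_n$, which diverges. By Fatou's lemma,

$$\liminf_k\frac{\sum Q}{\sum J\sigma^2}=0\quad\text{a.s.}$$

So the value $V_0$ at the start of an epoch tends to zero along a subsequence.

The first $k$ blocks of epoch $k$ include a bad one with probability $O(k^4\sigma^2)$, which is summable. They are therefore all good for large $k$. After them, (9) gives $U\le V_0$ and $\Xi\le4^{-k}V_0/\sigma\le V_0$. This contradicts $\|z_n\|\to\infty$. ∎

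**Remark 5.2.** The examples of Theorem 3.3 converge a.s. if $\beta_n$ is replaced by $\alpha_n$. Treat $(x,y)$ as one fast variable, whose mean matrix has trace $-2$ and determinant $1/2$. Add a stable dummy slow variable that stays at zero. Then $U\equiv0$, so $\Xi$ shrinks fourfold on good blocks and grows by at most a factor $C_2$ on bad ones. The probability in (8) tends to zero, so Fatou's lemma excludes escape and Lemma 5.1 applies. The divergence is thus caused by separating the timescales.

## 6 Divergence of the Two-Timescale Iterates

### 6.1 Finding Traps

A *run in $A$* is a time interval throughout which the chain lies in $A$.

**Lemma 6.1.** *Let the chain be regular. For all large $N$, there is a set $A_N$ such that, with $\ell=\lfloor N/16\rfloor$,*

$$\pi(A_N)\le4m(N),\qquad p_N:=\Pr(W_1,\dots,W_\ell\in A_N)\gtrsim m(N).$$

*Let $S_n$ count the times $t\le n$ at which a run in $A_N$ of length $\ell$ starts. For $N\le M\le n$,*

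$$\mathbb E\Big|\frac{S_n}{np_N}-1\Big|\le\frac{m(M)}{p_N}+5\sqrt{\frac M{np_N}}.\tag{11}$$

The proof is in Appendix C.1.

### 6.2 Building the Update

An update that uses the indicator of a trap directly could violate Assumption 5. The next lemma avoids this.

**Lemma 6.2.** *Let Assumption 1 hold, and let $G$ be $x-y$ or $y$. Let $B\ge4$ and $B\pi(A)\le1/8$. Starting from $(1,1)$, define*

$$\underline x_{n+1}=\underline x_n+\alpha_n\Big(\tfrac12\underline y_n+\big(B1_A(W_n)-\tfrac54\big)\underline x_n\Big),\qquad\underline y_{n+1}=\underline y_n+\beta_nG(\underline x_n,\underline y_n).\tag{12}$$

*Suppose $\inf_n\underline y_n/n>0$ a.s. For every $\varepsilon>0$, there are a test update and an initial point $(d,d)$, $d>0$, such that with probability at least $1-\varepsilon$,*

$$x_n\ge d\underline x_n\quad\text{and}\quad y_n\ge d\underline y_n\qquad\text{for all }n.$$

*Proof.* Uniqueness of $\pi$ makes the stationary chain ergodic. By the mean ergodic theorem, for each $j\ge0$ we can choose $M_j$ so that $v_j=R_{M_j}1_A$ satisfies

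$$B\,\pi|v_j-\pi(A)|\le\varepsilon4^{-j}/100.$$

Put $f_j=B(1_A-v_j)$. Let $f(\rho,\cdot)$ equal $f_j$ at $\rho=2^j$, interpolate linearly in between, and use $f_0$ for $\rho\le1$.

This defines a test update. Indeed, $|f|\le B$ and $|\partial_\rho f|\le4B/\rho$, so $H$ has a constant Lipschitz bound. By (2), $f_j=BM_j(v_j-Pv_j)$. Hence $\pi f_j=0$, and $\sum_{i\le n}f_j(W_i)$ is a bounded term plus a martingale with bounded increments. As $a>1/2$, this sum is $o(n^a)$ a.s. from every initial state, which gives Assumption 5. Finally, $f_j\to B(1_A-\pi(A))$ almost everywhere, so $H_c$ converges.

Consider the event that $Bv_j(W_n)\le1/4$ for all $j$ and all $n\le2^{j+1}$. By Markov's inequality, it fails with probability at most

$$\sum_j2^{j+1}\cdot8\varepsilon4^{-j}/100<\varepsilon/2.$$

Choose $d$ so that $d\underline y_n\ge n$ for all $n$ with probability at least $1-\varepsilon/2$.

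On both events, argue by induction. If the claimed inequalities hold at time $n$, then $\|z_n\|\ge n$. Only indices with $2^{j+1}\ge n$ enter $f(\|z_n\|,W_n)$, so this value is at least $B1_A(W_n)-1/4$. The linear recursion (12) has nonnegative coefficients, because $\frac54\alpha_1<1$. Hence the inequalities hold at time $n+1$. ∎

**Lemma 6.3.** *Let Assumption 1 hold, let $\sum_k\pi(A^{(k)})<\infty$, and let $\delta>0$. Suppose that a.s., for all large $k$, epoch $k$ contains disjoint runs in $A^{(k)}$ such that*

- *each has length at least $\delta k2^{ak}$, and*
- *their total length is at least $\delta2^{k(1+a-b)}$.*

*Then the conclusion of Theorem 3.3 holds.*

*Proof.* Take $B=\max(4,40/\delta)$ and $A=\bigcup_{k\ge k_0}A^{(k)}$, with $k_0$ so large that $B\pi(A)\le1/8$. Consider (12) with $G=x-y$ in a late epoch $k$. We always have $\underline y_{n+1}\ge(1-\beta_n)\underline y_n$. So the total decrease of $\log\underline y$ in the epoch is at most $2\cdot2^{k(1-b)}$.

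Let $[t,t+\ell)$ be one of the runs. Its first step gives $\underline x_{t+1}\ge\alpha_t\underline y_t/2$. Each of the next $\ell-2$ steps multiplies $\underline x$ by at least $\exp(B2^{-ak}/4)$. Its last step gives $\underline y_{t+\ell}\ge\beta_{t+\ell-1}\underline x_{t+\ell-1}$. Therefore

$$\log\frac{\underline y_{t+\ell}}{\underline y_t}\ge\tfrac15B2^{-ak}\ell-2k\ge\tfrac3{20}B2^{-ak}\ell.$$

Together the runs gain at least $6\cdot2^{k(1-b)}$, so the net gain over the epoch is at least $4\cdot2^{k(1-b)}$. This is at least $4$, and it exceeds any decrease within the next epoch. Thus $\log\underline y_n\ge4k-K$ throughout epoch $k$, for a random finite $K$. So $\underline y_n/n\to\infty$, and Lemma 6.2 applies. Both slow ODEs are $\dot y=-y/2$, so Assumption 4 holds. ∎

### 6.3 Proof of Theorem 3.3

In epoch $k$, take $N=k2^{ak}$ and $A^{(k)}=A_N$. The measures of these sets are summable, since $q>0$.

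Choose $\xi>0$ with $a(1+q+\xi)<1$. Apply (11) to the first half of the epoch, with $n=2^{k-1}$ and $M=N^{1+\xi}$. Then

$$\frac{m(M)}{p_N}\le N^{-q\xi+o(1)},\qquad\frac M{np_N}\le2^{k(a(1+q+\xi)-1+o(1))}.$$

Both decay geometrically in $k$. By Borel–Cantelli, eventually at least $np_N/2$ runs of length $\ell\asymp k2^{ak}$ start in that half. Selecting greedily from the left gives disjoint runs of total length at least

$$np_N/2\gtrsim2^km(k2^{ak})\gtrsim2^{k(1+a-b)}.$$

Lemma 6.3 completes the proof. ∎

### 6.4 Proof of Theorem 3.1(ii)

Since (3) fails, $\sum_k2^{k(1-a)}m(2^{ak})=\infty$. By regularity, this remains true when the argument of $m$ is multiplied by any constant. So we can choose $\omega_k\to\infty$, with $\omega_k\le k$, such that $N=\omega_k2^{ak}$ satisfies

$$\sum_k\min\big(1,\,2^km(N)/N\big)=\infty.$$

In (11), take $M=KN$ and $n=\lceil K'N/m(N)\rceil$. Choosing the constants $K$ and then $K'$ large makes the right side at most $1/2$. A run of length $\lfloor N/16\rfloor$ therefore starts within $n$ steps with probability at least $1/2$.

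Let $\psi_k(w)$ be the probability, from state $w$, that such a run starts within $2^{k-2}$ steps. Stationarity and a union bound give $\pi\psi_k\gtrsim\min(1,2^km(N)/N)$. Thus $\sum_k\pi\psi_k=\infty$.

Given the past up to time $2^k$, epoch $k$ contains a complete run with probability at least $\max_{j\le2^{k-2}}P^j\psi_k(W_{2^k})$. For large $k$, this is at least $R_{2^{k/2}}\psi_k(W_{2^k})-2^{-k}$. Moreover,

$$\sum_k\mathbb E\big|R_{2^{k/2}}\psi_k(W_{2^k})-\pi\psi_k\big|\le\sum_km(2^{k/2})<\infty.$$

The conditional probabilities thus have infinite sum a.s. By Lévy's conditional Borel–Cantelli lemma, infinitely many epochs contain a run.

Take $B=4$, and let $A$ be the union of these sets $A_N$ over all sufficiently large $k$. With $G=y$, the sequence $\underline y_n$ is increasing and at least $(n+1)/2$. So Lemma 6.2 applies, and $y_n=d\underline y_n$.

During a run starting at time $t$, each step increases $\underline x$ by at least $\alpha_i\underline y_t/2$. At its end, therefore, $\underline x\gtrsim\omega_k\underline y_t$. Meanwhile $\underline y$ grows by a factor of at most $\exp(k2^{k(a-b)})$, which tends to one. The ratio in the theorem is therefore unbounded. ∎

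## 7 Applications in Reinforcement Learning

The chain that motivates MCLZ is $(S_t,A_t,S_{t+1},e_t)$, where $e_t$ is an eligibility trace. On such chains, B.3 cannot simply be deleted, even when the trace is bounded.

Consider on-policy learning with one action and two states, drawn independently and uniformly, whose scalar features are $0$ and $1$. Let $e_t=\varrho e_{t-1}+\phi_t$, where $\phi_t$ is the current feature and $\varrho\in(0,1/2)$ is the product of the trace and discount parameters.

**Theorem 7.1.** *For this chain, the conclusion of Theorem 3.3 holds for all $1/2<a<b\le1$.*

*Proof.* The invariant law is unique, and under it $e_t=\sum_{i\ge0}\varrho^i\phi_{t-i}$. Since $\varrho<1/2$, the trace determines all past features (cf. Andrews, 1984). Put

$$\xi=(b-a)/3,\qquad\ell=\lceil2^{k(1-2\xi)}\rceil,\qquad j=\lceil(1-\xi)k\rceil.$$

Let $A^{(k)}$ consist of the states whose past contains $j$ consecutive ones ending at one of the last $\ell$ times. Then $\pi(A^{(k)})\le\ell2^{-j}\le2^{1-\xi k}$.

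The first half of epoch $k$ contains $\lfloor2^{k-1}/j\rfloor$ independent strings of length $j$. The probability that none consists of ones is at most $\exp(-2^{-j}\lfloor2^{k-1}/j\rfloor)$, which is summable. So every late epoch contains a run in $A^{(k)}$ of length $\ell$. Since $1-2\xi>1+a-b\ge a$, Lemma 6.3 applies. ∎

TDC($\lambda$) itself is affine and satisfies B.3. The theorem limits extensions to nonlinear updates driven by the same data.

## 8 Related Work

The closest works are MCLZ and Liu et al. (2025), both of which use the scaling condition. Borkar et al. (2025) avoid it for one timescale under a geometric drift condition. Their queueing counterexample concerns moments, and its iterates converge almost surely. For two timescales, Chandak et al. (2025) prove mean square bounds under contraction assumptions, and Singh et al. (2026) analyze projected iterations. To our knowledge, a sharp mixing rate for the two-timescale stability test has not appeared in the literature.

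Several of our tools have earlier sources.

- The set in Lemma 4.1 comes from the maximality argument of Marrakchi (2018); see also Li et al. (2020).
- Its level set step is the usual proof of Cheeger's inequality (Lawler and Sokal, 1988). The passage from a Dirichlet form to a deviation bound follows the Feynman–Kac idea of Wu (2000).
- Lemmas 4.3 and 5.1 adapt the averaging and recurrence arguments of Kushner and Yin (2003).
- Condition (3) is equivalent to $\sum_NN^{1/a-2}m(N)<\infty$. This is the form of the conditions of Berbee (1987) and Rio (1995) for the strong law, at rate $n^{-a}$, of a single bounded mixing sequence.

## 9 Conclusion

The scaling condition of MCLZ can be replaced by the mixing rate (4), and for $b<1$ that rate is optimal. Their running max bound has a separate, stricter threshold. Our converses assume regularly varying mixing, and our step sizes are polynomial. For $b=1$ we determine the critical exponent, but leave the optimal slowly varying factor open.

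## A Proof of Lemma 4.1

Write $R=R_N$ and $\delta=m(N)$. Let $(W,W')$ have law $\pi(dw)R(w,dw')$, and put $\partial(A)=\Pr(W\in A,W'\notin A)$. Then $\partial$ is subadditive and $\partial(A)=\partial(A^c)$. Applying the definition of $m$ to $2\cdot1_A-1$ gives

$$\partial(A)\ge\pi(A)\pi(A^c)-\delta/4.$$

**The exceptional set.** Consider the sets $A$ with $\pi(A)\le3/4$ and $\partial(A)\le\pi(A)/8$. By the last display, each has $\pi(A)\le2\delta\le1/4$. This class contains the empty set and is closed under countable increasing unions. It therefore has a member $D=D_N$ that is maximal up to null sets.

If $\pi(A)\le1/2$ and $\pi(A\setminus D)>0$, maximality gives

$$\pi(A\cup D)/8<\partial(A\cup D)\le\partial(A)+\pi(D)/8.$$

Hence $\pi(A\setminus D)\le8\partial(A)$ whenever $\pi(A)\le1/2$.

**A quadratic form bound.** Let $\pi v^2=1$, and put

$$\mathcal E=\pi\big(v(v-Rv)\big)=\tfrac12\mathbb E\big(v(W)-v(W')\big)^2.$$

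Let $\mu\le2$ be a median of $v^2$. Apply the preceding inequality to $\{v^2>t\}$ for $t\ge\mu$ and to $\{v^2\le t\}$ for $t<\mu$. Integrating in $t$ and using Cauchy–Schwarz gives

$$\pi\big(|v^2-\mu|1_{D^c}\big)\le4\,\mathbb E|v^2(W)-v^2(W')|\le8\sqrt{2\mathcal E}.$$

The function $\tilde f=(f-\pi f)1_{D^c}$ satisfies $|\tilde f|\le2$ and $|\pi\tilde f|\le4\delta$. So

$$\theta\pi(\tilde fv^2)-\mathcal E\le16\theta\sqrt{2\mathcal E}+8\theta\delta-\mathcal E\le136\theta^2.$$

**A supermartingale.** Put $\chi=\theta\tilde f-137\theta^2$ and $\mathcal A=R-I+\chi$, a bounded operator on $L^2(\pi)$. We have shown that $\langle v,\mathcal Av\rangle\le-\theta^2\|v\|_2^2$, so $\|e^{t\mathcal A}\|\le e^{-\theta^2t}$. The semigroup preserves positivity, because $\mathcal A+2I$ does. Thus $\phi=\int_0^\infty e^{t\mathcal A}1\,dt$ satisfies

$$\phi\ge0,\qquad\pi\phi\le\theta^{-2},\qquad(1-\chi)\phi=R\phi+1.$$

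In particular, $\phi\ge1/2$. Put $u=R\phi$. Then $u\ge1/2$, $\pi u\le\theta^{-2}$, and $\phi\ge u/(1-\chi)\ge(1+\chi)u$. By (2),

$$Pu=u-(\phi-u)/N\le u\,e^{-\chi/N}\qquad\pi\text{-a.e.}$$

So $u(W_{t+1})\exp\big(N^{-1}\sum_{i\le t}\chi(W_i)\big)$ is a nonnegative supermartingale with initial mean at most $\theta^{-2}$. If $\sum_{i\le t}\tilde f(W_i)>300\theta\ell$ for some $t\le\ell$, it exceeds $\frac12e^{\theta^2\ell/N}$ at that time. Apply the maximal inequality, and repeat with $-f$. ∎

## B Technical Lemmas

### B.1 Proof of Lemma 4.3

**Choice of $T$.** Let $\Phi_t(x,y)$ be the flow of $\dot x=\hat h(x,y)$. We claim that

$$\omega(t):=\sup_{\|z\|\le r}\|\Phi_t(z)-\hat\lambda(y)\|\to0.$$

Fix $y_0$ and $\xi>0$. Let $O$ be the open $\xi$-ball about $\hat\lambda(y_0)$, and let $\mathcal B$ be a closed ball containing $O$ and $\{\|x\|\le r\}$. Global asymptotic stability gives $t_0>0$ with $\Phi_t(\mathcal B,y_0)\subset O$ for $t\in[t_0,2t_0]$. By continuity, this also holds for $y$ near $y_0$. Since $O\subset\mathcal B$, it then holds for all $t\ge t_0$. Continuity of $\hat\lambda$ and compactness in $y$ prove the claim.

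Choose $T$ so that $\omega(t)\le\eta/2$ and $\frac{\pi L}t\int_0^t\omega\le\eta/2$ for all $t\ge T$.

**Proof of (5).** Below, $C$ may depend on $F,r,T$. On late blocks, $[L]_I\le1$ and $[F(0,\cdot)]_I\le1$. By summation by parts, the partial sums over $I$ of $\alpha_iL(W_i)$ and $\alpha_iH(0,W_i)$ have norm at most $C$. Those of $\beta_iL(W_i)$ and $\beta_iG(0,W_i)$ have norm at most $Cs_I$. The discrete Gronwall inequality gives the first bound in (5), and the second follows from it.

**Proof of (6).** By (5), $\zeta_i=z_i/c$ has norm at most $r'$ on the block. Cut $I$ into $p$ pieces of nearly equal length. Once $[L]_I$ and $[F(0,\cdot)]_I$ are at most $1/p$, the partial sums of $L(W_i)$ and $F(0,W_i)$ within a piece have norm at most $C|I|/p$. So $\zeta_i$ moves by at most $C/p$ within each piece.

Freeze $\zeta_i$ at the start of each piece and use the hypotheses involving $\epsilon$. This gives

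$$\max_{t\in I}\Big\|\sum_{i=n}^t\big(F_c(\zeta_i,W_i)-\hat F(\zeta_i)\big)\Big\|\le C\xi|I|,\qquad\text{where now }\xi=\frac1p+p\epsilon.$$

With weights $\alpha_i$ or $\beta_i$, these partial sums are at most $C\xi$ or $C\xi s_I$, respectively. Also, $y_i/c$ moves by $o(1)$ on $I$. Put $t_i=\sum_{j=n}^{i-1}\alpha_j$. Gronwall's inequality gives

$$\|x_i/c-\Phi_{t_i}(\zeta_n)\|\le C\xi+o(1)\qquad(n\le i\le n'),$$

uniformly in $c$ and $\zeta_n$.

The first error in (6) is therefore at most $\eta/2+C\xi+o(1)$. The second is at most

$$s_I\big(C\xi+o(1)\big)+(\pi L)\sum_I\beta_i\|\Phi_{t_i}(\zeta_n)-\hat\lambda(y_n/c)\|.$$

Since $\beta_i=(1+o(1))\alpha_is_I/t_{n'}$ on $I$, the last term is a Riemann sum bounded by $s_I(\eta/2+o(1))$. Choose $p$ large, and then $\epsilon$ small, so that $C\xi\le\eta/4$. ∎

### B.2 Proof of Lemma 4.4

Apply Lemma 4.3 to $\bar F_\infty$, with $r=1$ and $\eta/2$. Choose $c_0$ so that $\|\bar F_c-\bar F_\infty\|\le\epsilon$ on the $r'$-ball for all $c\ge c_0$. For a given block, let $c$ be the least power of two that is at least $\max(\|Z\|,c_0)$.

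By (5), $\log(1+\|z_n\|)=O(2^{k(1-a)})$ in epoch $k$. So eventually $c=2^j$ with $0\le j\le2^k$. By homogeneity, (7) follows from (6) once we show that late good blocks have $\Delta_I(2^j,r')\le\epsilon$ for all these $j$.

Fix $\xi\in(0,1)$, a finite $\xi$-net of the $r'$-ball, and $\Lambda\ge1$ with $\pi(L1_{L>\Lambda})\le\xi$. Consider the functions

$$L1_{L\le\Lambda},\qquad\big(F_{2^j}(z,\cdot)-F_{2^j}(0,\cdot)\big)1_{L\le\Lambda}\quad(z\text{ in the net},\ 0\le j\le2^k).$$

There are $O(2^k)$ of them, each bounded by $\Lambda r'$. Apply Lemma 4.1 to their coordinates on each block of epoch $k$, with a small fixed $\theta$. The total failure probability is $O(4^ke^{-\theta^2k^2})$, which is summable. So on late blocks, the times outside $D_{N_k}$ contribute at most $\xi/2$ to $[\varphi]_I$, for each listed $\varphi$.

Set $\vartheta=\xi/(4\Lambda r')$. On a good block, the times inside $D_{N_k}$ contribute at most another $\xi/2$.

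Late blocks also have $[L]_I\le\xi$ and $[F(0,\cdot)]_I\le\xi$. On a late good block, the average of $L1_{L>\Lambda}$ is thus at most $3\xi$. Adding the errors from truncation and from the net gives

$$\Delta_I(2^j,r')\le\xi(3+4r'+2\pi L).$$

This is at most $\epsilon$ for small $\xi$. ∎

### B.3 Proof of Lemma 5.1

Finite nets and Assumption 5 give $\Delta_I(1,r')\to0$ for every $r'$. So a.s., for all integer $r$ and rational $\eta>0$, (6) holds with $c=1$ and $\hat F=\bar F$ on every late $T$-block with $\|z_n\|\le r$.

Suppose $\|z_n\|\le r_0$ infinitely often. Let $\Psi$ now be the flow of $\dot y=g(\lambda(y),y)$. Let $\mathcal B$ be the closed ball about $y^*$ of radius $r_0+\|y^*\|+1$. Its forward orbit lies in $\{\|y\|\le r_1-1\}$ for some $r_1$. Take an integer

$$r\ge r_0+r_1+1+\sup_{\|y\|\le r_1}\|\lambda(y)\|.$$

Given $\xi\in(0,1/2)$, choose $S\ge1$ so that $\Psi_t(\mathcal B)$ lies within $\xi$ of $y^*$ for all $t\ge S$.

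Start at a late time with $\|z_n\|\le r_0$, and tile the future by $T$-blocks. As long as $\|y\|\le r_1$ at the endpoints, the first estimate in (6) keeps $\|z\|\le r$ there. By the second, the endpoint values of $y$ form an Euler scheme for $\Psi$, with vanishing steps $s_I$ and field error at most $\eta$.

For small $\eta$, Gronwall's inequality keeps such a scheme, started in $\mathcal B$, within $\xi$ of the flow for time $2S+1$. It therefore stays in $\{\|y\|\le r_1\}$, and is within $2\xi$ of $y^*$ at times in $[S,2S+1]$. Restart at an endpoint with time in $[S,S+1]$ and repeat. Together with (5), this shows that $z_n$ is bounded and $\limsup_n\|y_n-y^*\|\le2\xi$. Hence $y_n\to y^*$.

Finally, take $r\ge\sup_n\|z_n\|$. Every late time is the right endpoint of a $T$-block. So (6), with $\eta$ arbitrary, gives $x_n\to\lambda(y^*)$. ∎

## C Auxiliary Results on Regular Chains

### C.1 Proof of Lemma 6.1

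**The trap.** For $|f|\le1$, put $u=R_Nf-\pi f$. Then

$$\pi u=0,\qquad|u|\le2,\qquad\pi|u|\le m(N),\qquad|u-Pu|\le2/N.$$

For $K\ge1$, (2) gives $R_{KN}f-\pi f=u/K+(1-1/K)R_{KN}u$. Split $u$ into $u1_{|u|\le1/2}$ and $u1_{|u|>1/2}$, and center each part. This shows that

$$\pi|R_{KN}u|\le\tfrac12m(KN)+4\pi(|u|>1/2).$$

Taking the supremum over $f$ gives

$$4\sup_f\pi(|u|>1/2)\ge\tfrac12m(KN)-m(N)/K.$$

By regularity, $\liminf_Nm(KN)/m(N)\gtrsim K^{-q}$, uniformly in $K$. Since $q<1$, a large fixed $K$ makes the right side of the last display $\gtrsim m(N)$. Changing the sign of $f$ if necessary, we obtain $\pi(u>1/2)\gtrsim m(N)$.

Let $A_N=\{u>1/4\}$, so that $\pi(A_N)\le4m(N)$. Start from a state with $u>1/2$, and stop at the first exit from $A_N$ or at time $\ell$. The mean of the stopped value of $u$ is at least $1/2-2\ell/N\ge3/8$. It is also at most $1/4+2\Pr(\text{no exit})$. So $\Pr(\text{no exit})\ge1/16$, and $p_N\gtrsim m(N)$.

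**The count.** Write $p=p_N$. Let $\iota_t$ indicate that a run starts at time $t$, and put $\psi(w)=\mathbb E[\iota_t\mid W_t=w]$. The variables $\iota_t-\psi(W_t)$ are centered, have variance at most $p$, and are uncorrelated at lags of $\ell$ or more. Their sum over $t\le n$ has $L^2$ norm at most $\sqrt{2\ell np}$.

Put $v=R_M\psi\in[0,1]$. By (2),

$$\psi-p=(v-p)+M(v-Pv).$$

Summed along the chain, the first term has $L^1$ norm at most $nm(M)$. The second sums to

$$M\big(v(W_1)-v(W_{n+1})\big)+M\sum_{t\le n}\big(v(W_{t+1})-Pv(W_t)\big).$$

The boundary term has $L^1$ norm at most $2Mp\le2\sqrt{Mnp}$. Each martingale increment has variance

$$\pi v^2-\pi\big((Pv)^2\big)\le2\pi\big(v(v-Pv)\big)=\tfrac2M\pi\big(v(\psi-v)\big)\le2p/M.$$

Adding these bounds gives $\mathbb E|S_n-np|\le nm(M)+5\sqrt{Mnp}$, which is (11). ∎

### C.2 Chains of Every Order

Let $\nu(i)\propto i^{-2-q}\mathcal L(i)$ be a probability law on the positive integers. From state $i$, redraw the state from $\nu$ with probability $1/i$, and otherwise stay at $i$. This chain is irreducible and reversible, with $\pi(i)\propto i\nu(i)$.

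For $u=R_Nf$, (2) gives

$$u(i)-\nu u=\frac i{i+N}\big(f(i)-\nu u\big).$$

By Karamata's theorem,

$$m(N)\le4\sum_i\pi(i)\frac i{i+N}\lesssim N^{-q}\mathcal L(N).$$

Conversely, take $f=1\{i\ge N\}$. Then $u\ge1/2$ on $\{i\ge N\}$, so

$$m(N)\ge(1/2-\pi f)\,\pi f\gtrsim N^{-q}\mathcal L(N).$$

Thus $m(N)\asymp N^{-q}\mathcal L(N)$. ∎
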